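\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Pb}{\bar{\mathcal P}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{An Elementary Proof of the Lagrangian Reduction for Energy Harvesting Aided Communications with a Strictly Feasible Grid Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of Zhang, Chen, Han and Cao, in which a transmitter with a harvesting battery and an unbounded buffer minimizes its average delay under an average grid power budget. Their main result is that an optimal policy is obtained by mixing at most two optimal policies of unconstrained Markov decision processes (MDPs). We give a short proof from the discounted optimality equation, a one-packet exchange argument and the connectedness of an interval. Assume that some policy of finite delay stays strictly below the budget. Then one initial coin toss between two stationary deterministic policies, which share a Lagrange multiplier, is optimal. Independent tosses in every slot are also optimal if each of the two policies has a single recurrent class. This can be arranged when arrivals are observed causally, a slot without data is always possible, and some energy is harvested. The original statement omits strict feasibility and the recurrence condition. Two examples inside the original model show that neither can be dropped.
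\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{transmitter} can save energy by waiting for a better channel, a larger batch or a fuller battery, and it pays for waiting with delay. In \cite{BG} and \cite{GKS}, the tradeoff between power and delay over fading channels was studied by dynamic programming. In \cite{CCLS}, the tradeoff curve of a finite buffer was shown to be piecewise linear. In \cite{ZCHC}, Zhang, Chen, Han and Cao considered circuit power and two energy sources, a harvesting battery and the grid. Their central result \cite[Lemma 1]{ZCHC} reduces the constrained MDP to one or two unconstrained ones. It is accompanied by the existence of stationary deterministic solutions of the latter \cite[Lemma 2]{ZCHC}.

Both results are derived in \cite{ZCHC} from general theory. The existence result rests on Sch\"al's theorem \cite{Schal} and a hitting time estimate. The reduction is quoted from \cite{BR,MMS,Sen93}, which are the closest earlier works. In \cite{BR}, finite state spaces were treated under an accessibility hypothesis. In \cite{Sen93}, countable state spaces were treated under recurrence and strict feasibility hypotheses, which are not checked in \cite{ZCHC}.

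A second route uses occupation measures and linear programming. It was developed for finite unichain models in \cite{Ross} and recently in \cite{LP}, and for infinite models in \cite{AS,Yu}. In \cite{YBL}, strong duality was proved for finite weakly communicating models, where an optimal stationary policy need not exist. The model of \cite{ZCHC} is neither finite nor unichain. So we ask \emph{whether the reduction has a direct proof, and which hypotheses it needs.}

The contributions are the following.
\begin{itemize}
\item By moving one packet, we show that discount optimal policies keep the buffer bounded, uniformly for bounded multipliers and discount factors near one. This gives \cite[Lemma 2]{ZCHC} with no extra hypothesis.
\item Under strict feasibility, we prove the reduction with a single coin toss. We choose the multiplier \emph{before} letting the discount factor tend to one. The form with a toss in every slot then follows whenever the two policies have one recurrent class each, and we give a condition on the arrivals that ensures this. No relative value function, average cost optimality equation, hitting time estimate or linear program is used.
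\item We show that \cite[Lemma 1]{ZCHC}, read with stationary policies and no hypotheses, is false. It can fail without strict feasibility. With independent tosses, it can fail even under strict feasibility.
\end{itemize}

Several ingredients are classical. Limits of discount optimal policies go back to Blackwell \cite{Bla}, and initial randomization appears in \cite{Der}. Using two policies at one multiplier is the idea of \cite{BR}; see \cite{Frid,Sen91} for discounted costs. Exchange arguments are standard in queueing control, e.g., \cite{BVW}. The simplification comes from Lemma \ref{lem:drain} and from the order of the limits. The other structural claims of \cite{ZCHC} are neither used nor treated here.

Section II describes the model. Section III states the theorem and the two lemmas behind it. Section IV examines the hypotheses, and Section V concludes. The proofs are in the appendices, with the whole proof of the theorem in Appendices A--C.

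\section{System model and problem formulation}
We use the model of \cite{ZCHC}. Slots have length $\tau$. The channel gain $H[n]>0$, the data arrival $A[n]$ and the harvested energy $E[n]$ are independent finite-state ergodic Markov chains. Data and energy are counted in nonnegative integers, and $\bar a$ is the largest data arrival. In slot $n$ the transmitter sends $R[n]$ packets and draws power $W[n]$ from the battery. The buffer and the battery obey
\begin{equation}
Q[n+1]=Q[n]-R[n]+A[n],\qquad E_b[n+1]=\min\{E_b[n]-\tau W[n]+E[n],\,E_{max}\}.
\end{equation}

A state is $y=(q,h,a,e_b,e)$. In the main text of \cite{ZCHC}, $(a,e)$ are the arrivals of the current slot. In its appendices they are those of the preceding slot, which we call the \emph{causal convention}. All results below except Corollary \ref{cor} hold under both conventions.

The actions at $y$ are $(r,w)\in\{0,\dots,q\}\times\{0,\frac1\tau,\dots,\frac{e_b}{\tau}\}$. The required power and the grid power are
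\begin{equation}
P(h,r)=\rho\frac{\sigma^2}{h}(e^{\theta r}-1)+C\,\mathbf 1\{r>0\},\qquad P_{grid}(h,r,w)=(P(h,r)-w)^+,
\end{equation}
where $\rho\ge1$, $\sigma^2,\theta>0$ and $C\ge0$. A policy may use the history and private randomness. For a policy $\pi$ and an initial state $y$, put
\[
B_y^\pi=\limsup_{n\to\infty}\frac1n\E_y^\pi\sum_{k<n}Q[k],\qquad
K_y^\pi=\limsup_{n\to\infty}\frac1n\E_y^\pi\sum_{k<n}P_{grid}[k].
\]
Fix an initial state $x$ and a budget $\Pb$. The constrained MDP is
\begin{equation}\label{CP}
\min_\pi B_x^\pi\qquad\text{s.t.}\quad K_x^\pi\le\Pb .
\end{equation}
A policy satisfying the constraint is \emph{feasible}. The problem is \emph{strictly feasible} if
\begin{equation}\label{S}
B_x^{\pi^0}<\infty\quad\text{and}\quad K_x^{\pi^0}<\Pb\quad\text{for some policy }\pi^0 .
\end{equation}

\section{Analysis of the constrained MDP}
We first state the reduction, and then give the two properties of the unconstrained MDP from which it follows.

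\subsection{Reduction to the unconstrained MDP}
For $\beta>0$, let $f_\beta=q+\beta P_{grid}$. The unconstrained problem UP$_\beta$ is to minimize
\[
J_y^\pi(\beta)=\limsup_{n\to\infty}\frac1n\E_y^\pi\sum_{k<n}f_\beta[k].
\]
A policy \emph{solves} UP$_\beta$ if it is optimal from every $y$.

We consider two ways to use a policy $g^-$ with probability $\xi\in[0,1]$, and a policy $g^+$ otherwise, at every decision epoch. The \emph{single-toss mixture} tosses one coin at time $0$ and keeps the outcome. The \emph{slotwise mixture} tosses an independent coin in each slot.

\begin{theorem}\label{thm}
\leavevmode
\begin{enumerate}
\item[(a)] If $\pi$ is optimal from $x$ for some UP$_\beta$ and its average grid power converges to $\Pb$, then $\pi$ is optimal for \eqref{CP}.
\item[(b)] Assume \eqref{S}. There are $\beta^*>0$ and stationary deterministic policies $g^+,g^-$ solving UP$_{\beta^*}$ such that a single-toss mixture of them is optimal for \eqref{CP}. Either $g^+=g^-$, or $K_x^{g^+}\le\Pb<K_x^{g^-}$ and $\xi$ is given by
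\begin{equation}\label{xi}
\xi K_x^{g^-}+(1-\xi)K_x^{g^+}=\Pb .
\end{equation}
\item[(c)] If the policies constructed in (b) have one recurrent class each, then a slotwise mixture of them, possibly with a different $\xi$, is optimal for \eqref{CP}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\emph{Remark: Part (a) is the first alternative of \cite[Lemma 1]{ZCHC}; convergence of the averages is also required in the proof given there. Parts (b) and (c) give the second alternative, and show that its two multipliers can be taken equal. Formula \eqref{xi} is the rule in \cite[Algorithm 2]{ZCHC}.}

\subsection{Analysis of the unconstrained MDP}
For $\alpha\in(0,1)$, let $V^\pi_{\alpha,\beta}(y)=\E_y^\pi\sum_k\alpha^kf_\beta[k]$ and $V_{\alpha,\beta}=\inf_\pi V^\pi_{\alpha,\beta}$. The policy that never transmits shows that $V_{\alpha,\beta}$ is finite and grows at most linearly in $q$. We use three textbook facts \cite[Ch.~4 and appendices]{SenBook}.
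\begin{enumerate}
\item[(F1)] With countably many states, finite action sets and nonnegative costs, the discounted optimality equation holds. Here it reads
\[
V_{\alpha,\beta}(y)=\min_{(r,w)}\Lambda_{\alpha,\beta}(y,r,w),\qquad
\Lambda_{\alpha,\beta}(y,r,w):=f_\beta(y,r,w)+\alpha\E[V_{\alpha,\beta}(y')\mid y,r,w],
\]
where $y'$ is the next state.
\item[(F2)] If $c_k\ge0$, all limit points of $(1-\alpha)\sum_k\alpha^kc_k$ as $\alpha\uparrow1$ lie between the $\liminf$ and the $\limsup$ of $\frac1n\sum_{k<n}c_k$.
\item[(F3)] The time-averaged distributions of a finite Markov chain converge to a stationary distribution. If there is one recurrent class, the stationary distribution is unique.
\end{enumerate}

A \emph{selector} for $(\alpha,\beta)$ is a stationary deterministic policy that attains the minimum in (F1) at every state. A policy that, started at $y$, only uses minimizing actions is discount optimal from $y$. To see this, iterate (F1) and drop the nonnegative remainder.

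Comparing one-step costs gives
\begin{equation}\label{scale}
V^\pi_{\alpha,\beta'}\le\max\{1,\beta'/\beta\}\,V^\pi_{\alpha,\beta}\qquad(\beta,\beta'>0).
\end{equation}
Hence $V_{\alpha,\beta}$ and $\Lambda_{\alpha,\beta}$ are continuous in $\beta>0$.

The first lemma says that a long queue is never allowed to grow.

\begin{lemma}\label{lem:drain}
For every $\bar\beta>0$ there are an integer $N$ and $\bar\alpha<1$ such that, for all $\alpha\in[\bar\alpha,1)$ and $\beta\in(0,\bar\beta]$,
\[
\Lambda_{\alpha,\beta}(y,r,w)\ge V_{\alpha,\beta}(y)+\tfrac12\qquad\text{whenever }q\ge N\text{ and }r<\bar a .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Call a stationary policy \emph{draining} if it sends at least $\bar a$ packets whenever $q\ge N$. All selectors in the range of Lemma \ref{lem:drain} are draining. A draining policy keeps $Q[k]\le\max\{Q[0],N+\bar a\}$, which has two consequences.
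\begin{enumerate}
\item[(D1)] A draining policy reaches finitely many states from each $y$. By (F3), its averages $B_y$ and $K_y$ are finite limits.
\item[(D2)] For deterministic draining $g$, the pair $(B_x^g,K_x^g)$ depends only on the actions of $g$ on one fixed finite set of states. In particular, it takes finitely many values.
\end{enumerate}

Write $g_n\to g$ if, for each $y$, $g_n(y)=g(y)$ for all large $n$. By the diagonal argument, every sequence of stationary deterministic policies has a convergent subsequence. A \emph{limit selector} for $\beta$ is a limit of selectors for $(\alpha_n,\beta)$ with $\alpha_n\to1$. One exists for every $\beta>0$.

\begin{lemma}\label{lem:limit}
Let $\alpha_n\to1$ and $\beta_n\to\beta>0$. Let $g_n^+$ and $g_n^-$ be selectors for $(\alpha_n,\beta_n)$ with $g_n^\pm\to g^\pm$. Then every slotwise mixture of $g^+$ and $g^-$ solves UP$_\beta$. In particular, every limit selector for $\beta$ solves UP$_\beta$.
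\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\emph{Remark: The last sentence of the lemma contains \cite[Lemma 2]{ZCHC}.}

\section{Discussion of the hypotheses}
Policies in this model can have several recurrent classes. An example is the policy that empties the buffer when $q\le\bar a$ and leaves $\bar a+1$ packets otherwise. Theorem \ref{thm}(c) concerns only two policies, and its hypothesis can be checked from the arrival laws.

\begin{corollary}\label{cor}
Assume \eqref{S} and the causal convention. Suppose that $\Pr(A[n+1]=0\mid A[n]=a)>0$ for all $a$, and that $E[n]$ is not identically zero. Then, for some $\beta^*>0$, a slotwise mixture of two stationary deterministic solutions of UP$_{\beta^*}$ is optimal for \eqref{CP}.
\end{corollary}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\emph{Remark: The data and energy arrival laws in the simulations of \cite{ZCHC} meet these two conditions.}

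Next, \eqref{S} cannot be weakened to feasibility with finite delay.

\begin{proposition}\label{prop:S}
There is an instance with $\Pb=0$ and a feasible policy of finite delay in which no solution of any UP$_\beta$ is feasible. In this instance, no mixture of either kind of two stationary solutions, for any two multipliers, is optimal for \eqref{CP}.
\end{proposition}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Finally, the hypothesis of Theorem \ref{thm}(c) cannot be deleted.

\begin{proposition}\label{prop:U}
There is an instance satisfying \eqref{S} in which no stationary policy, randomized or not, is optimal for \eqref{CP}.
\end{proposition}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\emph{Remark: A slotwise mixture of stationary policies is stationary. So in this instance no choice of multipliers, stationary policies and $\xi$ makes the slotwise form true, whereas Theorem \ref{thm}(b) still applies. The phenomenon is known for general MDPs \cite{YBL}. The proposition shows that it occurs in the model of \cite{ZCHC}.}

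\section{Conclusion}
The steep growth of the transmit power keeps the buffer bounded under discount optimal policies with discount factor near one. The Lagrangian reduction of \cite{ZCHC} then follows from discounted dynamic programming and finite Markov chains. With a single toss it holds for every strictly feasible budget. With a toss in every slot it holds under an additional recurrence condition, and it can fail without one.

\appendices
\section{Proof of Lemma \ref{lem:drain}}
Let $M=\max_hP(h,\bar a)$. Since $P$ grows exponentially in $r$ and $w$ is bounded, there is an integer $L\ge\bar a$ such that
\[
P_{grid}(h,r,w)-P_{grid}(h,r-1,w)\ge2M\qquad\text{for all }r>L\text{ and all }h,w.
\]
Take an integer $T\ge2\bar\beta M+1$, and put $\bar\alpha=2^{-1/T}$ and $N=(T+1)L+1$.

Let $q\ge N$ and $r<\bar a$. Let $\pi$ take the action $(r,w)$ and then follow a selector, so that its discounted cost is $\Lambda_{\alpha,\beta}(y,r,w)$. Let $\nu\in\{1,2,\dots,\infty\}$ be the first slot in which $\pi$ empties the buffer or sends more than $L$ packets.

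Let $\pi'$ simulate $\pi$ and copy its actions, except that it sends one packet more in slot $0$ and one fewer in slot $\nu$. This is admissible, because $\pi$ leaves a packet in the buffer in every slot before $\nu$ and sends at least one in slot $\nu$. The battery is the same under both policies. Under $\pi'$ the queue is shorter by one in slots $1,\dots,\nu$, and is the same afterwards. So $\pi'$ pays at most $\beta M$ extra in slot $0$, and never pays extra later.
\begin{itemize}
\item If $\nu>T$, the shorter queue saves at least $T\alpha^T\ge T/2\ge\beta M+\frac12$.
\item If $\nu\le T$, then $Q[\nu]\ge N-TL>L$ under $\pi$. So $\pi$ sends more than $L$ packets in slot $\nu$, whichever event defines $\nu$. In that slot $\pi'$ saves at least $\alpha^T(1+2\beta M)\ge\beta M+\frac12$.
\end{itemize}
Thus $\pi'$ is cheaper by at least $\frac12$ on every sample path. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:limit}}
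Let $\varphi$ be a slotwise mixture and fix $y$. By Lemma \ref{lem:drain} with $\bar\beta=\sup_n\beta_n$, the policies $g^\pm$ are draining, and hence so is $\varphi$. For large $n$ we have $g_n^\pm=g^\pm$ on the finitely many states that $\varphi$ reaches from $y$. Then $\varphi$ uses only minimizing actions for $(\alpha_n,\beta_n)$, so it is discount optimal from $y$. For any policy $\pi$, (D1), (F2) and \eqref{scale} give
\[
J_y^\varphi(\beta)=B_y^\varphi+\beta K_y^\varphi=\lim_n(1-\alpha_n)V^\varphi_{\alpha_n,\beta_n}(y)
\le\limsup_n(1-\alpha_n)V^\pi_{\alpha_n,\beta}(y)\le J_y^\pi(\beta).
\]
Hence $\varphi$ solves UP$_\beta$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm}}
Every feasible policy $\pi'$ satisfies
\begin{equation}\label{weak}
J_x^{\pi'}(\beta)\le B_x^{\pi'}+\beta K_x^{\pi'}\le B_x^{\pi'}+\beta\Pb .
\end{equation}

\emph{Part (a).} Since the average grid power of $\pi$ converges, $B_x^\pi+\beta\Pb=J_x^\pi(\beta)\le J_x^{\pi'}(\beta)$. Now apply \eqref{weak}.

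\emph{Part (b).} Apply Lemma \ref{lem:drain} with $\bar\beta=(B_x^{\pi^0}+1)/(\Pb-K_x^{\pi^0})$. Every limit selector $g$ for $\bar\beta$ is feasible, because Lemma \ref{lem:limit} gives
\[
\bar\beta K_x^g\le J_x^g(\bar\beta)\le B_x^{\pi^0}+\bar\beta K_x^{\pi^0}<\bar\beta\Pb .
\]

\emph{Case 1: all limit selectors for all $\beta\in(0,\bar\beta]$ are feasible.} Choose one for each $\beta=\bar\beta/m$, $m\ge1$. By (D2), infinitely many of them have the same $B_x$. Let $g$ be one of these. For every feasible $\pi'$, Lemma \ref{lem:limit} and \eqref{weak} give $B_x^g\le B_x^{\pi'}+\beta\Pb$ for arbitrarily small $\beta$. So $g$ is optimal for \eqref{CP}. Take $g^+=g^-=g$, and let $\beta^*$ be its multiplier.

\emph{Case 2: some limit selector for some $\underline\beta\in(0,\bar\beta]$ is infeasible.} Take the sequence $\alpha_n\to1$ that defines it, and thin the sequence so that selectors for $(\alpha_n,\bar\beta)$ also converge. By (D2), for all large $n$ there are an infeasible selector for $(\alpha_n,\underline\beta)$ and a feasible selector for $(\alpha_n,\bar\beta)$. For such $n$, with $\alpha_n\ge\bar\alpha$, consider
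\begin{align*}
F_n&=\{\beta\in[\underline\beta,\bar\beta]:\text{some selector for }(\alpha_n,\beta)\text{ is feasible}\},\\
I_n&=\{\beta\in[\underline\beta,\bar\beta]:\text{some selector for }(\alpha_n,\beta)\text{ is infeasible}\}.
\end{align*}
These sets are nonempty and cover the interval. They are also closed. Indeed, given a convergent sequence in one of them, pass to a subsequence along which the corresponding selectors converge. The limit policy is a selector by the continuity of $\Lambda$ in $\beta$, and it is of the same kind by (D2).

An interval is connected, so there is $\beta_n\in F_n\cap I_n$. Let $g_n^+$ be a feasible and $g_n^-$ an infeasible selector for $(\alpha_n,\beta_n)$. Along a subsequence, $\beta_n\to\beta^*>0$ and $g_n^\pm\to g^\pm$. By (D2),
\[
K_x^{g^+}\le\Pb<K_x^{g^-}.
\]
By Lemma \ref{lem:limit}, $g^+$, $g^-$ and all their slotwise mixtures solve UP$_{\beta^*}$.

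By (D1), the averages of a single-toss mixture converge to the corresponding convex combinations of the averages of $g^\pm$. With $\xi$ as in \eqref{xi}, part (a) applies.

\emph{Part (c).} Only Case 2 needs proof. Let $\varphi_\xi$ be the slotwise mixture, considered on the finite closed set $\{q\le\max(Q[0],N+\bar a)\}$. A nonempty set that is closed under $\varphi_\xi$ is closed under $g^+$ if $\xi<1$, and under $g^-$ if $\xi=1$. It therefore contains the recurrent class of that policy. So $\varphi_\xi$ has one recurrent class and a unique stationary distribution $\mu_\xi$.

Any limit point of $\mu_{\xi'}$ as $\xi'\to\xi$ is stationary for $\varphi_\xi$, so it equals $\mu_\xi$. Hence $K_x^{\varphi_\xi}$ is continuous on $[0,1]$, and it equals $\Pb$ for some $\xi$. Part (a) applies again. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}
A transmitter with a fuller battery can copy the actions of one with an emptier battery, so $V_{\alpha,\beta}$ is non-increasing in $e_b$. Hence $(0,0)$ is a minimizing action when $q=0$. Require every selector to make this choice. The requirement survives limits, so Appendix C is unchanged.

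Let $g\in\{g^+,g^-\}$, and let $\mathcal C$ be a recurrent class of $g$. At some state of $\mathcal C$, $g$ chooses $r=q$. Otherwise, starting in $\mathcal C$, one could send one extra packet at time $0$ and then copy the actions of $g$. This would lower the average cost by $1$, although $g$ solves UP$_{\beta^*}$.

Fix a state $(h_0,e_0)$ of the chain $(H,E)$, which is irreducible. Start at a state of $\mathcal C$ where $r=q$. With positive probability, no data arrive while $(H,E)$ follows a path that harvests at least $E_{max}$ and ends at $(h_0,e_0)$. So $\mathcal C$ contains $(0,h_0,0,E_{max},e_0)$. Thus $g$ has only one recurrent class, and Theorem \ref{thm}(c) applies. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:S}}
Both examples use the following consequence of the ergodic theorem for countable Markov chains.
\begin{enumerate}
\item[(F4)] If a stationary policy has $B_x<\infty$, its time-averaged state distributions are tight. They therefore converge to a convex combination, with positive weights, of the stationary distributions of the positive recurrent classes reachable from $x$. By Fatou's lemma, $B_x$ and $K_x$ are at least the same combinations of the class averages.
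\end{enumerate}

Take $\tau=1$, a constant channel with $P(r)=2^r-1$, $E_{max}=1$ and $\Pb=0$. Let $A[n]$ and $E[n]$ be i.i.d.\ Bernoulli with means $\frac14$ and $\frac12$. Consider the policy that sends one packet on battery power whenever it can. It uses no grid power. Its backlog $U=Q-R$ satisfies $U[n+1]\le(U[n]+A[n]-E[n])^+$, so its delay is finite.

We claim that a policy $\pi$ with $K_y^\pi=0$ is not optimal from $y$ for any UP$_\beta$. Take $N$ from Lemma \ref{lem:drain} with $\bar\beta=\beta$, and let $p_k=\Pr(Q[k]\ge N,\,R[k]=0)$. Suppose that slots $k,\dots,k+N+1$ each bring a packet and no energy, and that slots $k,\dots,k+N+2$ use no grid power. Then at most one packet is sent in these slots, so one of the last two is idle with $Q\ge N$. As $P_{grid}$ is an integer, for $k\ge1$ we get
\[
p_{k+N+1}+p_{k+N+2}\ge8^{-(N+2)}-\sum_{i=k}^{k+N+2}\E P_{grid}[i].
\]
Hence $\delta:=\liminf_n\frac1n\sum_{k<n}p_k>0$.

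Now sum $\alpha^k(\Lambda_{\alpha,\beta}-V_{\alpha,\beta})$ along the trajectory of $\pi$ and take expectations. The sum telescopes, and the remainder vanishes because $V_{\alpha,\beta}$ grows at most linearly in $q$. For $\alpha\ge\bar\alpha$, Lemma \ref{lem:drain} gives
\[
V^\pi_{\alpha,\beta}(y)-V_{\alpha,\beta}(y)\ge\tfrac12\sum_k\alpha^kp_k .
\]
Multiply by $1-\alpha$ and let $\alpha\to1$ along the sequence defining a limit selector $g$. By (F2) and Appendix B, $J_y^\pi(\beta)\ge J_y^g(\beta)+\delta/2$. This proves the claim.

So no solution of any UP$_\beta$ is feasible, and neither is a single-toss mixture of solutions. If a slotwise mixture of stationary solutions were optimal, then by (F4) it would have a recurrent class on which it uses no grid power. A component of positive weight would have $K_y=0$ on that class, contradicting the claim. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:U}}
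Take $\tau=1$, $E[n]\equiv1$, $E_{max}=2$, and a constant channel with $\rho\sigma^2/h=2$, $e^\theta=2$ and $C=22$. Then $P(r)=2^{r+1}+20$ for $r\ge1$. The function $d(r)=P(r)-12r$ is zero for $r\in\{0,3\}$ and at least $4$ otherwise.

The data arrivals move by $0\to2\to1\to3$, and from $3$ to $0$ or $2$ with probability $\frac12$ each. This chain is ergodic. Call $A[n-1]$ the \emph{type} of slot $n$. Time splits into \emph{short rounds} of types $1,3,2$ and \emph{long rounds} of types $1,3,0,2$. A round brings $6$ packets and has mean length $\frac72$. Let $x$ be the state at a slot of type $1$ with $q=3$ and $e_b=2$, and let $\Pb=\frac{275}{14}$.

Let $U=Q-R$, and let
\[
\ell[n]=E_b[n]+1-\min\{W[n],P(R[n])\}-E_b[n+1]\ge0
\]
be the energy lost in slot $n$. In a steady state with finite mean queue we have $\E R=\frac{12}7$, so
\begin{equation}\label{BK}
B=\tfrac{12}7+\E U,\qquad K=\tfrac{137}7+\E[d(R)+\ell].
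\end{equation}

\emph{Two policies.} Consider the rule that sends $3$ packets and spends the whole battery when $q\ge3$, and takes the action $(0,0)$ otherwise. From $x$, it has $U=0,0,(0),2$ in each round, where the bracketed entry occurs only in long rounds. It loses one energy unit per long round, so $(B,K)=(\frac{16}7,\frac{138}7)$. If instead it sends only $2$ packets in slot $0$, then $U=1,1,(1),0$ and no energy is lost, so $(B,K)=(\frac{17}7,\frac{137}7)$. Thus \eqref{S} holds, and one fair toss between these policies is feasible with $B_x=\frac{33}{14}$.

\emph{A bound for each round.} Under any policy, the sum of $U+d(R)+\ell$ is at least $2$ over a short round and at least $3$ over a long round. If some $R\notin\{0,3\}$, the sum is at least $4$. Otherwise $U$ follows one of three patterns modulo $3$.
\begin{itemize}
\item Pattern $2,2,(2),1$. The sum is at least $5$.
\item Pattern $1,1,(1),0$. The bound holds for the sum of $U$ alone.
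\item Pattern $0,0,(0),2$. The sum of $U$ is $2$ or at least $5$. If it is $2$ in a long round, the last two slots are idle. The battery holds at least one unit before them, so they lose at least one unit. If they lose exactly one, the next round starts in state $x$.
\end{itemize}

By \eqref{BK}, every positive recurrent class of a stationary policy has $B+K\ge\frac{149}7+\frac57=22$. Equality forces equality in almost every round. Then $R\in\{0,3\}$ throughout, so the pattern never changes. Such a class either has the second pattern and $B=\frac{17}7$, or has the third pattern, has $K=\frac{138}7$ and contains $x$.

\emph{Conclusion.} Suppose that a stationary policy is optimal. Then $B_x+K_x\le\frac{33}{14}+\frac{275}{14}=22$. By (F4), every positive recurrent class reachable from $x$ attains equality. If one of them has the third pattern, it contains $x$ and is the only class reached, so $K_x\ge\frac{138}7>\Pb$. Otherwise $B_x\ge\frac{17}7>\frac{33}{14}$. Both cases contradict optimality. \hfill$\blacksquare$

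\begin{thebibliography}{99}
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{GKS} M. Goyal, A. Kumar and V. Sharma, ``Optimal cross-layer scheduling of transmissions over a fading multiaccess channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{CCLS} X. Chen, W. Chen, J. Lee and N. B. Shroff, ``Delay-optimal buffer-aware scheduling with adaptive transmission,'' arXiv:1609.03260.
\bibitem{ZCHC} T. Zhang, W. Chen, Z. Han and Z. Cao, ``A cross-layer perspective on energy harvesting aided green communications over fading channels,'' arXiv:1211.5425.
\bibitem{Schal} M. Sch\"al, ``Average optimality in dynamic programming with general state space,'' \emph{Math. Oper. Res.}, vol. 18, 1993.
\bibitem{BR} F. J. Beutler and K. W. Ross, ``Optimal policies for controlled Markov chains with a constraint,'' \emph{J. Math. Anal. Appl.}, vol. 112, 1985.
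\bibitem{MMS} D.-J. Ma, A. M. Makowski and A. Shwartz, ``Estimation and optimal control for constrained Markov chains,'' in \emph{Proc. IEEE CDC}, 1986.
\bibitem{Sen93} L. I. Sennott, ``Constrained average cost Markov decision chains,'' \emph{Probab. Eng. Inf. Sci.}, vol. 7, 1993.
\bibitem{Ross} K. W. Ross, ``Randomized and past-dependent policies for Markov decision processes with multiple constraints,'' \emph{Oper. Res.}, vol. 37, 1989.
\bibitem{LP} J. Luo and N. Pappas, ``Computing the exact Pareto front in average-cost multi-objective Markov decision processes,'' arXiv:2604.02196.
\bibitem{AS} E. Altman and A. Shwartz, ``Markov decision problems and state-action frequencies,'' \emph{SIAM J. Control Optim.}, vol. 29, 1991.
\bibitem{Yu} H. Yu, ``On linear programming for constrained and unconstrained average-cost Markov decision processes with countable action spaces and strictly unbounded costs,'' arXiv:1905.12095.
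\bibitem{YBL} K. Yu, B. Baek and D. Lee, ``Learning weakly communicating average-reward CMDPs: Strong duality and improved regret,'' arXiv:2605.11586.
\bibitem{Bla} D. Blackwell, ``Discrete dynamic programming,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.
\bibitem{Der} C. Derman, \emph{Finite State Markovian Decision Processes}. Academic Press, 1970.
\bibitem{Frid} E. B. Frid, ``On optimal strategies in control problems with constraints,'' \emph{Theory Probab. Appl.}, vol. 17, 1972.
\bibitem{Sen91} L. I. Sennott, ``Constrained discounted Markov decision chains,'' \emph{Probab. Eng. Inf. Sci.}, vol. 5, 1991.
\bibitem{BVW} C. Buyukkoc, P. Varaiya and J. Walrand, ``The $c\mu$ rule revisited,'' \emph{Adv. Appl. Probab.}, vol. 17, 1985.
\bibitem{SenBook} L. I. Sennott, \emph{Stochastic Dynamic Programming and the Control of Queueing Systems}. Wiley, 1999.
\end{thebibliography}
\end{document}
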